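# A Tight Lower Bound for Approximately Projecting Onto the Ordered Weighted $\ell_1$ Norm Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis showed that a vector in $\mathbf R^n$ can be projected onto the ordered weighted $\ell_1$ (OWL) norm ball in $O(n\log n)$ operations, and suggested that this is optimal. We determine how much can be saved, in the algebraic computation tree model, when an error of $\delta$ times the norm of the input is allowed. For the OSCAR weights $w_i=n-i$, the cost is $\Theta(n\log\min\{n,1/\delta\})$, even for randomized algorithms that succeed with probability only $2^{-n}$. For arbitrary weights, let $H$ be the entropy of the weights after rounding to multiples of $\delta$ times their mean. The optimal expected cost of a randomized algorithm that always meets the tolerance is $\Theta(n(1+H))$ when the error is measured in $\ell_1$. For Euclidean error, the same formula holds up to a factor $O(\log^* n)$.

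## 1 Introduction

The OWL norm $\Omega_w$ [5, 21], which generalizes the OSCAR penalty [6], selects and clusters features in regression problems such as
$$\operatorname*{minimize}_{x\in\mathbf R^n}\ \tfrac12\|Ax-b\|_2^2\qquad\text{subject to: }\ \Omega_w(x)\le\varepsilon .$$
Splitting methods for this problem project onto the constraint set at every iteration. Davis [9] computes the projection exactly in $O(n\log n)$ operations. He suggests that $\Omega(n\log n)$ operations are necessary, on the grounds that evaluating the norm already involves sorting.

However, an iterative method rarely needs exact projections, and the sorting argument says little about inexact ones. An approximate projection may be wrong in every coordinate, and need not reveal the order of the input. In this paper we find the cost of the projection as a function of the accuracy and the weights.

**Related work.** Other methods for this projection use root finding [21, 19] or semismooth Newton steps [14]. They begin by sorting, whatever the tolerance. Faster exact algorithms exist for special weights. Lim and Wright [15] project onto a signed permutahedron with $d$ distinct weights, and hence evaluate the proximal map of $\Omega_w$, in $O(n\log d)$ operations. Top-$k$ sums are treated in [17, 16]. Such bounds give no saving when the weights are distinct.

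The closest lower bounds we know concern other problems. Giesen, Schuberth and Stojaković [12] show that ranking $n$ items to within footrule distance $\delta n^2$ takes $\Theta(n\log\min\{n,1/\delta\})$ comparisons for small $\delta$. Their model has no arithmetic, which a projection algorithm needs. Das, Kapoor and Smid [8] prove lower bounds for approximate tours and spanning trees in algebraic computation trees, using the method of Ben-Or [2]. We know of no earlier superlinear lower bound for approximate OWL projection.

**Contributions.** We allow an error $\delta\|z\|_p$ in the $\ell_p$ norm, where $z$ is the input and $p\in\{1,2\}$. The entropy $H_\delta(w)$ is defined in Section 2.2. All lower bounds are for algebraic computation trees, which have no floor function.

1. For every $w$, the optimal expected cost of an algorithm that always meets the tolerance is $\Theta(n(1+H_\delta(w)))$ when $p=1$. When $p=2$, the upper bound is the same, and the lower bound loses a factor $1+\log^*\kappa$, where $\kappa=\sqrt n\|w\|_2/\|w\|_1$ (Theorems 3.1 and 4.1).
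2. For OSCAR and power-law weights, we obtain tight bounds for both values of $p$, even if the algorithm succeeds with probability only $2^{-n}$ (Corollary 5.1). For example, when $w_i=i^{-3/2}$, accuracy $n^{-1/2}$ takes linear time, while accuracy $n^{-0.51}$ takes $\Theta(n\log n)$.
3. Projection can be strictly harder than evaluating the norm. For $w_i=n-i$, accuracy $n^{-1/3}$ and success probability $2/3$, evaluation costs $O(n)$ and projection costs $\Omega(n\log n)$ (Section 5.2).

**Organization.** Section 2 fixes the model and the notation. Section 3 contains the lower bounds, and Section 4 the matching algorithm. Section 5 treats particular weights. The longer proofs are in the appendix.

## 2 Basic Properties and Definitions

Throughout, $n\ge2$, $0<\delta\le1/2$, and $p\in\{1,2\}$. Logarithms have base 2, and implied constants are absolute unless stated otherwise. Let $\mathcal T:=\{x\in\mathbf R^n\mid x_1\ge\dots\ge x_n\ge0\}$.

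**Definition 2.1 (The OWL Norm).** For $w\in\mathcal T\setminus\{0\}$, let $\Omega_w(x):=\sum_i w_i|x|_{[i]}$, where $|x|_{[i]}$ is the $i$-th largest magnitude of an entry of $x$. For $\varepsilon>0$, let $P_{w,\varepsilon}$ be the Euclidean projection onto $\{x\mid\Omega_w(x)\le\varepsilon\}$.

The map $P_{w,\varepsilon}$ commutes with signed permutations and does not increase the magnitude of any entry. For $z\in\mathcal T$ with $\langle w,z\rangle>\varepsilon$, the optimality conditions [9, Section 2.1] read
$$P_{w,\varepsilon}(z)=P_{\mathcal T}(z-\lambda w),\qquad\text{where }\lambda>0\text{ and }\langle w,P_{\mathcal T}(z-\lambda w)\rangle=\varepsilon. \tag{2.1}$$

### 2.1 The Model

An *algebraic computation tree* uses $+,-,\times,\div$, square roots, sign tests and arbitrary real constants, each at unit cost. Writing an output entry also costs one step, so every projection algorithm costs at least $n$. A *randomized tree* is a probability distribution over trees. Trees may depend arbitrarily on $n,w,\varepsilon$ and $\delta$. The absence of a floor function matters, because rounding would let one replace sorting by bucketing (see [20]).

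**Definition 2.2 (Accuracy and Cost).** An output $y$ is *$(\delta,p)$-accurate* at $z$ if
$$\|y-P_{w,\varepsilon}(z)\|_p\le\delta\|z\|_p .$$
Let $C_p(w,\delta)$ be the infimum of the worst-case expected cost over randomized trees whose output is always $(\delta,p)$-accurate.

Because $P_{w,\varepsilon}(z)=\varepsilon P_{w,1}(z/\varepsilon)$, changing the radius costs $O(n)$ steps, and we omit it from the notation. Lower bounds on $C_p$ apply in particular to deterministic trees. They do not require $y$ to be feasible.

### 2.2 Partitions

Let $\bar w:=\|w\|_1/n$. Partition $\{1,\dots,n\}$ into *bins* according to the *bin number* $\lfloor w_i/(\delta\bar w)\rfloor$. Let $m_i$ be the size of the bin containing $i$, and put $s_i:=\log(n/m_i)$.

**Definition 2.3 (Entropy at Resolution $\delta$).**
$$H_\delta(w):=\frac1n\sum_{i=1}^n s_i,\qquad H^{\rm weak}_\delta(w):=\frac1n\max_{\sigma\ge0}\ \sigma\,|\{i\mid s_i\ge\sigma\}| .$$

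Thus $H_\delta(w)$ is the Shannon entropy of the bin of a uniformly random index, and $\min_i s_i\le H_\delta^{\rm weak}(w)\le H_\delta(w)\le\log n$.

For integers $j\ge0$, put $\sigma_j:=(6/5)^j$. *Class $j$* is the set $\{i\mid\sigma_j\le s_i<\sigma_{j+1}\}$. Every class is a union of bins.

## 3 The Lower Bound

Ben-Or's theorem [2] states that a subset of $\mathbf R^N$ accepted by a tree of depth $T$ has at most $2^{O(T+N)}$ connected components. A tolerance can join the components that one would count for the exact problem. We therefore count the boxes met by the *graph* of the algorithm. The next lemma is a form of the argument behind Vitushkin's covering bounds (see [11]). Counting points on the graph of a computation goes back to Strassen [18].

**Lemma 3.1 (Counting Boxes).** Let $X\subseteq\mathbf R^N$ be accepted by a tree of depth $T$. Suppose that $X$ meets each of $L$ pairwise disjoint, closed, axis-parallel boxes. Call a flat *marked* if it is the affine hull of a face of one of these boxes and that face meets $X$. (A box is a face of itself.) Then
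$$L\le2^{O(T+N)}\cdot\#\{\text{marked flats}\}.$$

*Proof.* In each box choose a face $F$ of least dimension that meets $X$, and let $E$ be its affine hull. The set $X$ misses the relative boundary of $F$, so $X\cap F$ is both open and closed in $X\cap E$. Hence $F$ contains a component of $X\cap E$. Disjoint boxes with the same $E$ contain different components. Finally, $X\cap E$ is accepted by a tree of depth $T+O(N)$, so Ben-Or's theorem applies. ∎

Our hard inputs are permutations of a single vector $z^0$, chosen so that $z^0-2P_{w,\varepsilon}(z^0)$ is a sawtooth. For example, if $w=(9,8,\dots,1)$ and $\varepsilon=234$, then
$$z^0=(16,15,14,10,9,8,4,3,2)\quad\text{projects to}\quad x^0=(7,7,7,4,4,4,1,1,1),$$
and $z^0-2x^0=(2,1,0,2,1,0,2,1,0)$. With $K$ teeth of $K$ levels each, the graph of an accurate algorithm meets roughly $K^{2n}$ boxes, while only about $K^n$ flats are marked. The following proposition carries this out for arbitrary weights.

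**Proposition 3.1 (The Sawtooth Bound).** Let $\bar w=1$, let $1\le a\le n$, and let $I\subseteq\{a+1,\dots,n\}$. Let $v$ be $w$ with its first $a$ entries replaced by their mean, and put $M:=n^{-1/p}\|v\|_p$. Suppose that a randomized tree satisfies one of the following conditions.

1. It is always $(\delta,p)$-accurate, and has expected cost at most $T$ on every input.
2. It has depth at most $T$, and is $(\delta,p)$-accurate with probability at least $2^{-n}$ on every input. In addition, $I$ lies in a single class.

Then $\sum_{i\in I}s_i=O(T+n+|I|\log M)$.

*Proof.* See Appendix A. ∎

Note that $M=1$ when $p=1$. When $p=2$, the inequality $\|v\|_2^2\le\|v\|_\infty\|v\|_1\le n^2/a$ gives
$$1\le M^2\le n/a. \tag{3.1}$$

Put $b_0:=1$ and $b_{j+1}:=2^{b_j}$, and let $\log^*\kappa$ be the least $r$ with $b_r\ge\kappa$.

**Theorem 3.1 (Lower Bound for All Weights).** For every $w\in\mathcal T\setminus\{0\}$, with $\kappa:=\sqrt n\|w\|_2/\|w\|_1\le\sqrt n$,
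$$C_1(w,\delta)=\Omega\big(n+nH_\delta(w)\big),\qquad C_2(w,\delta)=\Omega\Big(n+\frac{nH_\delta(w)}{1+\log^*\kappa}\Big).$$

*Proof.* Scale so that $\bar w=1$. Recall that $T\ge n$ and $s_1\le\log n$. For $p=1$, apply Proposition 3.1 with $a=1$ and $I=\{2,\dots,n\}$.

For $p=2$, let $r:=\log^*\kappa$ and split $\{2,\dots,n\}$ into the sets
$$I_j:=\{i\ge2\mid n/b_{j+1}<i\le n/b_j\}\quad(0\le j<r),\qquad I_r:=\{i\ge2\mid i\le n/b_r\}.$$
For $j<r$, take $a=\max\{1,\lfloor n/b_{j+1}\rfloor\}$. Then $M^2\le2b_{j+1}$ by (3.1), so $\log M\le b_j$ and $|I_j|\log M\le n$. For $j=r$, take $a=1$. Then $M=\kappa$ and $|I_r|\log M\le(n/\kappa)\log\kappa\le n$. Proposition 3.1 now gives $\sum_{i\in I_j}s_i=O(T)$ for each of the $r+1$ sets. ∎

**Theorem 3.2 (Algorithms That May Fail).** Let $w\in\mathcal T\setminus\{0\}$. Suppose that a randomized tree of depth at most $T$ is $(\delta,p)$-accurate with probability at least $2^{-n}$ on every input. Then $T=\Omega(n+nH^{\rm weak}_\delta(w))$.

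*Proof.* Scale so that $\bar w=1$. Let $A$ be the maximum over $j$ of $\sigma_j$ times the size of class $j$. If $\sigma_j\le\sigma<\sigma_{j+1}$, then
$$|\{i\mid s_i\ge\sigma\}|\le\sum_{l\ge j}A/\sigma_l=6A/\sigma_j .$$
Hence $nH^{\rm weak}_\delta(w)\le n+8A$, and we may assume that $A>0$.

Take a class attaining $A$, of size $k$. Let $a=\lceil k/2\rceil$, and let $I$ consist of the elements of this class that exceed $a$. Then $\sum_{i\in I}s_i\ge A/2-\log n$. By (3.1), $|I|\log M\le k\log(2n/k)=O(n)$. Proposition 3.1 gives $A=O(T)$. ∎

## 4 The Algorithm

The upper bound rests on two facts. First, the projection is Lipschitz in the weights, with a constant independent of the dimension.

**Proposition 4.1 (Perturbing the Weights).** Let $w,w'\in\mathcal T$ both have mean 1, and suppose that $\|w-w'\|_\infty\le\eta$. Then for all $z$ and $\varepsilon$,
$$\|P_{w,\varepsilon}(z)-P_{w',\varepsilon}(z)\|_p\le2\eta\|z\|_p .$$

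*Proof.* See Appendix B. ∎

Second, entries that receive equal weights need not be sorted. The algorithm below runs on a real RAM with random integers. Data that depend only on $w$ and $\delta$, such as the bins, are computed once in advance.

**Proposition 4.2 (Repeated Weights).** Let $H$ be the entropy of the value $w_i$ at a uniformly random index $i$. Then $P_{w,\varepsilon}(z)$ can be computed exactly in $O(n(1+H))$ expected operations.

*Proof.* See Appendix C. ∎

**Algorithm 1 (Approximate projection).** Let $z\in\mathbf R^n$, $w\in\mathcal T\setminus\{0\}$, and $\varepsilon>0$.

- **Initialize:** Set $\eta\leftarrow\delta/3$. Obtain $w'$ by averaging $w$ over each bin at resolution $\eta$.
- **Compute:** Set $x\leftarrow P_{w',\varepsilon}(z)$, using Proposition 4.2.
- **Output:** $x/(1+\eta)$.

**Theorem 4.1 (Complexity of Algorithm 1).** The output of Algorithm 1 lies in the OWL ball and is $(\delta,p)$-accurate for both $p=1$ and $p=2$. The expected cost is $O(n(1+H_\delta(w)))$. Consequently, for every $w$,
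$$C_1(w,\delta)=\Theta\big(n(1+H_\delta(w))\big),$$
and the same formula holds for $C_2(w,\delta)$ up to a factor $O(1+\log^*\kappa)$.

*Proof.* Scale so that $\bar w=1$. Chebyshev's sum inequality gives $\|x\|_1\le\Omega_{w'}(x)$. Thus $\Omega_w(x)\le\Omega_{w'}(x)+\eta\|x\|_1\le(1+\eta)\varepsilon$, which proves feasibility. By Proposition 4.1, the error is at most $2\eta\|z\|_p+\eta\|x\|_p\le\delta\|z\|_p$.

Each bin at resolution $\delta$ splits into at most three bins at resolution $\eta$. So the entropy of $w'$ is at most $H_\delta(w)+\log3$, and Proposition 4.2 bounds the cost. The last claim follows from Theorem 3.1. ∎

For a bound that is uniform in $w$, randomness is unnecessary. It suffices to replace the initial sort in [9] by a geometric grouping of the ranks, of the kind Birgé [3] used for monotone densities.

**Proposition 4.3 (A Deterministic Variant).** For every $w$, a feasible $(\delta,2)$-accurate output can be computed deterministically in $O(n\log\min\{n,1/\delta\})$ operations.

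*Proof.* By [9], we may assume that $\delta\ge1/n$. Put $\gamma:=\delta^2/2$. Divide the ranks into consecutive groups, where a group starting at $k$ has $\lceil\gamma k\rceil$ elements and the last group is truncated. Write $z_1\ge\dots\ge z_n$ for the sorted magnitudes, and let $\tilde z$ be obtained by averaging them over each group.

A group $\{k,\dots,l\}$ with $l>k$ has at most $2\gamma k$ elements. Its contribution to $\|z-\tilde z\|_2^2$ is therefore at most
$$2\gamma k(z_k^2-z_l^2)\le2\gamma\sum_{i=k}^{l-1}i(z_i^2-z_{i+1}^2).$$
Summing gives $\|z-\tilde z\|_2\le\delta\|z\|_2$. Since projections are nonexpansive, it suffices to project $\tilde z$ and restore the signs and positions.

A rank $i$ outside the last group lies in a group of size at least $\gamma i/2$. Hence $E:=\sum_G|G|\log(n/|G|)=O(n\log(1/\delta))$. Multiple selection [10] separates the groups in $O(n+E)$ operations. Every group of size at most $n/2$ contributes $\Omega(\log n)$ to $E$, so the number $D$ of groups satisfies $D\log D=O(n+E)$. On a sorted vector with at most $D$ distinct entries, the algorithm of [9] takes $O(n+D\log D)$ operations (see the proof of [9, Theorem 3.2], and [17, Section 1]). ∎

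## 5 Examples

### 5.1 OSCAR and Power-Law Weights

**Corollary 5.1.** Suppose that either

- $w_i=\mu_1+\mu_2(n-i)$, with $\mu_1,\mu_2\ge0$ not both zero, and $\rho:=(w_1-w_n)/w_1$; or
- $w_i=i^{-\alpha}$ for a fixed $\alpha>0$, and $\rho:=w_n/\bar w$.

Then for $p\in\{1,2\}$,
$$C_p(w,\delta)=\Theta\big(n\log(2+\min\{n,\rho/\delta\})\big).$$
The lower bound also holds for the depth of randomized trees with success probability $2^{-n}$. In the second case the constants depend on $\alpha$.

*Proof.* If $\rho=0$, there is one bin and the claim is immediate. Otherwise, consecutive weights differ by at least $c\rho\bar w/n$, where $c=1$ in the first case and $c=\alpha$ in the second. Hence $m_i\le1+\delta n/(c\rho)$, and $s_i\ge\log\min\{n,c\rho/\delta\}-1$ for all $i$. Theorem 3.2 gives the lower bound.

Let $q_i\ge0$ be the bin number of $i$ minus that of $n$. Gibbs' inequality, applied with probabilities proportional to $(1+q)^{-2}$, gives $H_\delta(w)\le1+\frac2n\sum_i\log(1+q_i)$. In the two cases, $q_i\le1+2\rho/\delta$ and $q_i\le(n/i)^\alpha\rho/\delta$, respectively. Thus $H_\delta(w)=O(\log(2+\rho/\delta))$. Since also $H_\delta(w)\le\log n$, Theorem 4.1 gives the upper bound. ∎

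For $w_i=n-i$ we have $\rho=1$. The $O(n\log n)$ bound of [9] is then optimal already at accuracy $n^{-c}$, for any fixed $c>0$, and Proposition 4.3 is optimal at every accuracy.

For $w_i=i^{-\alpha}$ with $\alpha>1$, we have $\rho=\Theta(n^{1-\alpha})$. Linear time is then possible exactly when $\delta=\Omega(n^{1-\alpha})$, although all the weights are distinct.

### 5.2 Evaluating the Norm Is Easier

**Proposition 5.1.** For OSCAR weights, a randomized tree of depth $O(n+\delta^{-2}\log n)$ computes $\Omega_w(z)$ to relative error $\delta$ with probability at least $2/3$.

*Proof.* Assume that $z\ne0$. Rank the entries by magnitude, breaking ties by index. Draw $i$ with probability $|z_i|/\|z\|_1$, and draw $j$ uniformly. Let $Y=\mu_1+\mu_2n$ if $j$ ranks after $i$, and $Y=\mu_1$ otherwise. Then $\mathbf EY=\Omega_w(z)/\|z\|_1\ge\bar w$ and $0\le Y\le4\bar w$. By Chebyshev's inequality, $O(\delta^{-2})$ samples suffice. Each sample costs one binary search in the prefix sums of $|z|$ and one comparison. ∎

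For $w_i=n-i$ and $\delta=n^{-1/3}$, this bound is $O(n)$. By Corollary 5.1, projection with the same accuracy and success probability costs $\Omega(n\log n)$.

## 6 Conclusion

In the algebraic computation tree model, the factor $\log n$ in the cost of OWL projection can be replaced by one plus the entropy of the weights at the requested resolution. For $\ell_1$ error and algorithms that always meet the tolerance, no further improvement is possible for any weight vector. We have not determined whether the factor $\log^*\kappa$ for Euclidean error is necessary. Nor have we determined whether $H_\delta^{\rm weak}$ can be replaced by $H_\delta$ in Theorem 3.2. Neither gap arises for OSCAR or power-law weights.

## Appendix

## A Proof of Proposition 3.1

**Step 1: Thinning.** Delete from $I$ the indices with $s_i<1$. This lowers $\sum s_i$ by at most $n$. Next keep only one parity of the bin number and one residue of the class number modulo 4, chosen to retain at least $1/8$ of the remaining sum. Call the resulting set $J$, and put $k:=|J|$. From now on, "bin" means a nonempty intersection of an original bin with $J$. The numbers $m_i$ and $s_i$ keep their original values.

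Let $n_j$ be the number of elements of $J$ in class $j$, and put $S:=\sum_jn_j\sigma_j$. It suffices to prove that
$$S=O(T+n+k\log M).$$
If there is exactly one bin, then $S\le k\log(n/k)\le n$. So we assume that there are at least two.

Put $K_j:=\lceil2^{0.6\sigma_j}\rceil$. At most $2^\sigma$ original bins have $s_i<\sigma$. Hence class $j$ has at most $K_j^2$ bins. Since $\sigma_{j-3}<0.6\sigma_j$, the retained classes below a retained class $j$ have at most $K_j$ bins in total.

**Step 2: Labels and runs.** Keep a counter $c_j$ for each class, initially zero. Visit the bins in order of increasing weight. At a bin $B$ of class $j$, do the following.

1. Reset $c_l$ to zero for every $l>j$. Also reset $c_j$ to zero if $c_j=K_j$.
2. Give $B$ the label $h(B):=\sum_lc_l$.
3. Increase $c_j$ by one.

A *run* is a maximal sequence of bins of one class $j$ with no intervening reset of $c_j$. The construction has four properties.

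- (a) The first label is 0, and each label exceeds the previous one by at most 1.
- (b) Labels in class $j$ are less than $2K_j$. Indeed, at the time of labeling, $c_j<K_j$, the higher counters vanish, and the lower counters sum to at most $K_j$.
- (c) Labels within a run are distinct. Indeed, $c_j$ increases during the run, and the lower counters cannot change without resetting it.
- (d) Class $j$ has at most $3K_j$ runs. Indeed, lower classes cause at most $K_j$ resets, and the condition $c_j=K_j$ causes at most $K_j$ more.

**Step 3: The hard vector.** For $i$ in a bin $B$, put $x_i^0:=v_i-\delta h(B)$. For $i\notin J$, put $x^0_i:=x^0_{i'}$, where $i'$ is the least element of $J$ larger than $i$. If there is no such element, put $x^0_i:=0$.

We have $v=w$ on $J$. By the choice of parity, weights in different bins differ by more than $\delta$. So (a) gives $x^0\in\mathcal T\setminus\{0\}$, and clearly $x^0\le v$. Also, $x^0$ is constant on $\{1,\dots,a\}$. Define
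$$z^0:=x^0+v,\qquad\varepsilon:=\langle w,x^0\rangle=\langle v,x^0\rangle>0,\qquad P:=P_{w,\varepsilon}.$$
The vector $v$ is an average of permutations of $w$. Hence $\langle v,x\rangle\le\Omega_w(x)\le\langle v,x^0\rangle$ for every $x$ in the ball, which proves that $P(z^0)=x^0$. After adding $O(n)$ to $T$, we may assume that the tree is designed for this radius. Put
$$f(z):=\tfrac3\delta\,(z-2P(z)).$$
Then $f_i(z^0)=3h(B)$ for $i\in B$, and $\|z^0\|_p\le2\|v\|_p$.

The values of $z^0$ are strictly ordered from bin to bin. We can therefore give each run a closed interval whose interior contains its values of $z^0$, so that the intervals of any one class are disjoint.

**Step 4: Many inputs.** Permute the coordinates of $z^0$ that lie in $J$, preserving classes. Each such permutation assigns a bin to every position in $J$. Keep one permuted vector for each assignment. Their number is $N=\prod_jn_j!/\prod_B|B|!$. Since $n_j!\ge(n_j/e)^{n_j}$ and $|B|!\le\prod_{i\in B}m_i$,
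$$\log N\ge\sum_{i\in J}s_i-\sum_jn_j\log\frac n{n_j}-O(n)\ge0.9S-O(n).$$
The last step uses $t\log(1/t)\le bt+2^{-b}$, with $t=n_j/n$ and $b=\sigma_j/10$, and the convergence of $\sum_j2^{-\sigma_j/10}$.

By averaging, some deterministic tree gives an accurate output within $2T$ steps on at least $2^{-n}N$ of these inputs. Under condition 1, this uses Markov's inequality, and the tree is accurate on all of $\mathbf R^n$. Fix this tree, and call its output $y(z)$.

**Step 5: Many boxes.** Let $X\subseteq\mathbf R^J\times\mathbf R^J$ consist of the pairs $(z_J,u)$ with the following properties, where $z$ is $z_J$ completed by the entries of $z^0$ outside $J$:

- $\|z\|_p\le2\|v\|_p$;
- the tree gives an output on $z$ within $2T$ steps;
- $u_i=\frac3\delta(z_i-2y_i(z))$ for all $i\in J$.

The set $X$ is accepted by a tree of depth $O(T+n)$. If $(z_J,u)\in X$ and $y(z)$ is accurate, then
$$\sum_{i\in J}|u_i-f_i(z)|\le6n^{1-1/p}\|z\|_p\le12Mn. \tag{A.1}$$
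Let $\mathcal D:=\{d\in\mathbf Z^J\mid\|d\|_1\le13Mn\}$. Then
$$|\mathcal D|\le2^k\binom{\lfloor13Mn\rfloor+k}{k}\le M^k2^{O(n)}.$$

For each successful input from Step 4, round $u-f(z)_J$ to a nearest integer vector. By (A.1), this vector lies in $\mathcal D$. Keep only the inputs that produce the most frequent such vector, $d$.

To each kept input we attach a box. If position $i$ is assigned the bin $B$, then the $z_i$-side of the box is the interval of the run containing $B$, and the $u_i$-side is
$$[\,3h(B)+d_i-1,\ 3h(B)+d_i+1\,].$$
Each box has a point of $X$ in its interior. Two different assignments place different bins of the same class at some position $i$. If these bins lie in different runs, the $z_i$-sides are disjoint. Otherwise, the $u_i$-sides are disjoint by (c). We thus obtain $L$ disjoint boxes, with
$$L\ge2^{0.9S-O(n)}M^{-k}. \tag{A.2}$$

**Step 6: Few flats.** For each $i\in J$, a marked flat fixes $z_i$, or $u_i$, or both, or neither. This gives $4^k$ patterns. For $i$ in class $j$, properties (d) and (b) allow at most $6K_j$ values for a fixed $z_i$ and at most $4K_j$ values for a fixed $u_i$. Note that $\prod_j(6K_j)^{n_j}\le2^{0.6S+O(n)}$.

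*Under condition 2*, there is only one class $j$. The set $X$ is the graph of a semialgebraic map on a subset of $\mathbf R^k$. Its projection onto any $k+1$ coordinates therefore has measure zero. Translate all the boxes by one small generic vector. They still meet $X$, but no flat of a face that fixes more than $k$ coordinates does. So at most $4^k(6K_j)^k\le2^{0.6S+O(n)}$ flats are marked.

*Under condition 1*, take a marked flat and a point $(z_J,u)\in X$ on it. Inequality (A.1) holds at this point. Let $J'$ be the set of $i$ for which both $z_i$ and $u_i$ are fixed. For $i\in J'$, the number $z_i$ is an endpoint of a run interval, and $u_i$ is an integer.

Since $P$ commutes with permutations, $z_i=z_{i'}$ implies $f_i(z)=f_{i'}(z)$. So there is an integer table $\varphi$, indexed by the endpoints, with $\varphi(z_i)=\lfloor f_i(z)\rfloor$ for all $i\in J'$. Set its unused entries to zero. By (A.1), the vector $(u_i-\varphi(z_i))_{i\in J'}$, padded with zeros, lies in $\mathcal D$.

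Every nonempty class has $\sigma_j\le\log n$, so there are $O(n^{0.6}\log n)$ endpoints. Since $M\le\sqrt n$, each table entry has magnitude $O(n^2)$. Hence there are $2^{O(n)}$ possible tables. The flat is determined by:

- its pattern;
- the values of all the fixed $z_i$, and of the fixed $u_i$ with $i\notin J'$, which is at most one value for each $i\in J$;
- the table, and one element of $\mathcal D$.

So at most $2^{0.6S+O(n)}M^k$ flats are marked.

Under either condition, Lemma 3.1 and (A.2) give $0.3S\le O(T+n)+2k\log M$. ∎

## B Proof of Proposition 4.1

By symmetry, we may assume that $z\in\mathcal T$. Put $d:=w'-w$, $w(t):=w+td$, and $x(t):=P_{w(t),\varepsilon}(z)$ for $0\le t\le1$. The balls vary continuously with $t$, so $x(t)$ is continuous. It is also semialgebraic. Hence, after finitely many points are removed, $[0,1]$ splits into intervals of two kinds. On the first kind, $x(t)=z$. On the second, (2.1) holds and $x(t)$ stays in the relative interior of one nonzero face of $\mathcal T$. It suffices to show that $\|\dot x\|_p\le2\eta\|z\|_p$ on an interval of the second kind.

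Let $\Pi$ be the orthogonal projector onto the span of this face. It averages over consecutive groups within the first $\ell$ coordinates, for some $\ell\ge1$, and sets the others to zero. In particular, it does not increase the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. With $u:=\Pi w(t)$, condition (2.1) becomes
$$x+\lambda u=\Pi z,\qquad\langle w(t),x\rangle=\langle u,x\rangle=\varepsilon .$$
These equations show that $\lambda$ and $x$ are smooth in $t$. Differentiating them gives
$$\dot x=-\lambda\Pi d-\dot\lambda u,\qquad\dot\lambda\,\|u\|_2^2=\langle d,x-\lambda u\rangle .$$

The vector $w(t)$ is nonincreasing with mean 1, so $\|u\|_1\ge\ell$ and $\|u\|_2\ge\sqrt\ell$. Since $0\le\lambda u\le\Pi z$,
$$\|\lambda\Pi d\|_p\le\lambda\eta\,\ell^{1/p}\le\eta\|\lambda u\|_p\le\eta\|z\|_p .$$
Moreover, $|\langle d,x-\lambda u\rangle|\le\eta\|\Pi z\|_1\le\eta\,\ell^{1-1/p}\|z\|_p$, and $\|u\|_p\le\ell^{1/p-1/2}\|u\|_2$. Therefore
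$$\|\dot\lambda u\|_p\le\eta\|z\|_p\,\frac{\sqrt\ell}{\|u\|_2}\le\eta\|z\|_p .$$
Adding the two estimates completes the proof. ∎

## C Proof of Proposition 4.2

Call the level sets of $w$ *blocks*. Write $z_1\ge\dots\ge z_n$ for the sorted magnitudes of the input; the algorithm does not compute this order. Let $Z_k$ and $W_k$ be the sums of the first $k$ entries of $z$ and $w$.

**Geometry.** The entries of $x(\lambda):=P_{\mathcal T}(z-\lambda w)$ are the slopes of the least concave nondecreasing majorant of the points $(k,Z_k-\lambda W_k)$, $0\le k\le n$ (see [1]). The function $g(\lambda):=\langle w,x(\lambda)\rangle$ is continuous and nonincreasing. By (2.1), we must solve $g(\lambda)=\varepsilon$.

Call $k$ *alive* at $\lambda\ge0$ if its point lies on the majorant. Equivalently, some $\theta\ge0$ satisfies
$$Z_j-\lambda W_j-\theta j\le Z_k-\lambda W_k-\theta k\qquad\text{for all }j. \tag{C.1}$$
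These constraints are linear in $(\lambda,\theta)$, and every index is alive at 0. So there is a number $t_k$ such that $k$ is alive exactly when $\lambda\le t_k$. We have $t_0=\infty$, and $t_k\le Z_n/w_1$ for $k\ge1$.

**Storage.** A *piece* is a range of consecutive indices inside a block. We store it as the value of $Z$ at its first index, together with the unordered collection of subsequent increments. The index 0 forms its own piece. A list of pieces with $u$ indices in total supports three operations.

1. It can be split at any index in $O(u)$ time, by selection [4].
2. Given $(\lambda,\theta)$, the maximum of $Z_j-\lambda W_j-\theta j$ over the list, and all maximizers, can be found in $O(u)$ time. Within a piece, the increments of this expression are nonincreasing, so it suffices to compare each of them with zero.
3. A two-variable linear program that bounds this expression from above for every listed $j$, by a common affine function, can be solved in $O(u)$ expected time.

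The third operation follows from the first two and Chan's technique for implicit linear programs [7, Theorem 4.5]. That theorem gives expected time $O(u)$ in fixed dimension under three assumptions. Instances of constant size must be solvable in constant time. A candidate solution must be testable against an instance of size $u$ in $O(u)$ time. Finally, in $O(u)$ time the instance must split into $O(1)$ instances, each smaller by a constant factor, that together have the same constraints.

**State.** We maintain $\lambda_-<\lambda_+$ with $g(\lambda_-)>\varepsilon>g(\lambda_+)$. An index is *fixed* if $t_k\ge\lambda_+$, *dead* if $t_k\le\lambda_-$, and *undecided* otherwise. We store the set $U$ of undecided indices, together with the nearest fixed index on each side of each of them. The fixed indices cut this list into *segments*, the last of which may lack a right endpoint.

For $\lambda\in(\lambda_-,\lambda_+)$, the majorant over a segment is determined by its stored points. Outside the segments, the alive indices do not change. That part contributes an affine function of $\lambda$ to $g$, and we store this function.

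Give each index in a block $B$ the integer mass $\lceil1+\log(n/|B|)\rceil$, and let $\Phi$ be the total mass of $U$.

**Evaluation.** We claim that, at a given $\tau\in(\lambda_-,\lambda_+)$, the alive indices of $U$ and the value $g(\tau)$ can be found in expected time $O(\Phi+\sqrt{n\Phi})$.

If the last segment lacks a right endpoint, find its last alive index by operation 2 with $\theta=0$. The majorant is flat beyond that index. Then use the bridge recursion of Kirkpatrick and Seidel [13] on ranges $[a,b]$ with alive endpoints, as follows.

- If there is no stored index strictly between $a$ and $b$, stop.
- If $w$ is constant on $\{a+1,\dots,b\}$, stop. The points in this range form a concave chain, so all of them are alive.
- Otherwise, use operation 3 to find a line above the stored points of the range that is lowest at $(a+b)/2$. Between its first and last points of contact, the alive indices are exactly those on the line. Recurse on the two remaining ranges, each of which is at most half as long.

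The value $g(\tau)$ is then read off from the majorant.

Put $u:=|U|$ and $u_B:=|U\cap B|$. The stopping calls that contain stored indices have disjoint interiors, and so cost $O(u)$ in total. A nonstopping call at depth $h$ has length at most $n2^{-h}$ and contains a block boundary. So a block $B$ contributes $O(\min\{u_B,n2^{-h}\})$ indices to such calls at depth $h$. Summing over $h$, the expected cost is of order
$$\sum_Bu_B\Big(1+\log\frac n{u_B}\Big)\le\Phi+\sum_Bu_B\log\frac{|B|}{u_B}\le\Phi+u\log\frac nu\le\Phi+2\sqrt{n\Phi},$$
where the second inequality is Jensen's. This proves the claim.

We can also evaluate just to the right of $\tau$, by adding a formal positive infinitesimal to it. All quantities compared are affine in this infinitesimal, so the overhead is a constant factor.

**Search.** Separate the blocks by multiple selection [10], in $O(n(1+H))$ time, and compute $g(0)$. If $g(0)\le\varepsilon$, return the input. Otherwise set $\lambda_-=0$ and $\lambda_+=1+Z_n/w_1$. Evaluate just to the right of 0, with all indices stored, and delete the dead ones.

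While $U\ne\emptyset$, choose $k\in U$ with probability proportional to its mass. Compute $\tau=t_k$ by operation 3, maximizing $\lambda\in[\lambda_-,\lambda_+]$ subject to $\theta\ge0$ and to (C.1) on the segment of $k$. Evaluate at $\tau$.

- If $g(\tau)=\varepsilon$, stop.
- If $g(\tau)<\varepsilon$, set $\lambda_+\leftarrow\tau$. The indices alive at $\tau$ become fixed.
- If $g(\tau)>\varepsilon$, set $\lambda_-\leftarrow\tau$. Evaluate just to the right of $\tau$ to find the newly dead indices.

Updating the list and the affine function takes $O(u)$ time. If $U$ becomes empty, then $g$ is affine on $[\lambda_-,\lambda_+]$, and we solve for the root directly. A final evaluation at the root, with all indices stored, gives the projection. Each entry carries its original position and sign throughout.

**Cost.** With probability at least $1/2$, each of the sets $\{j\in U\mid t_j<t_k\}$ and $\{j\in U\mid t_j>t_k\}$ has mass at most $3\Phi/4$. So each round multiplies the expected value of $\Phi$ by at most $7/8$. The mass of all $n$ indices is $\Phi_0=\Theta(n(1+H))$. By Jensen's inequality, the total expected cost is
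$$O\Big(\sum_{r\ge0}\big[(7/8)^r\Phi_0+\sqrt{n(7/8)^r\Phi_0}\,\big]\Big)=O(n(1+H)).\qquad∎$$
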